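# The cost of a discontinuity in wavelet estimation of counting process intensities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard risk bound for wavelet thresholding charges $n^{-1}(\log n)^2$ for each discontinuity of the target. We study the actual cost for bounded, piecewise smooth intensities in the multiplicative intensity model, when the normalized exposure concentrates about a positive function. For bounded, compactly supported orthonormal wavelets with algebraic filter, including those of Daubechies, suitably tuned hard thresholding pays at most a constant times $n^{-1}\log n\,(\log\log n)^K$ per jump. The bound is uniform in the positions and sizes of the jumps, and $K$ depends only on the wavelet. Conversely, in the Poisson model, monotone rules applied to individual coefficients pay at least a constant times $n^{-1}\log n\log\log n$ per jump in the worst case, provided the number of jumps and the primary resolution are at most $n^{1-\epsilon}$. For Haar hard thresholding of step functions with a fixed number of jumps we find the exact constant.

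*Keywords:* counting process; Daubechies wavelet; discontinuity; hard thresholding; Liouville's inequality; mean integrated square error

## 1. Introduction

Much of the case for wavelet thresholding rests on its behaviour at discontinuities. Donoho and Johnstone (1994) bounded its risk for piecewise polynomial regression functions. Hall and Patil (1995) gave mean integrated square error (MISE) formulae for piecewise smooth densities, and Hall *et al.* (1996) let the number of jumps grow. In Aalen's multiplicative intensity model, Patil and Wood (2004) obtained the formula

$$\mathrm E\int(\hat\alpha_n-\alpha)^2=\frac pn\int\frac\alpha u+\frac{\kappa^2p^{-2r}}{1-2^{-2r}}\int(\alpha^{(r)})^2+o(n^{-1}p+p^{-2r}) \tag{1.1}$$

for an intensity $\alpha$ with finitely many discontinuities. Here $p$ is the primary resolution, $r$ is the order of the wavelet, $\kappa$ is a constant and $nu$ is the mean exposure. The jumps appear only in the remainder. We ask how much they contribute to it, and so how many of them (1.1) can tolerate.

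The usual accounting is as follows. A jump affects of order $\log n$ coefficients. Each may be lost under a threshold $\delta$ of order $(n^{-1}\log n)^{1/2}$, so the jump costs at most $n^{-1}(\log n)^2$. This bound of Donoho and Johnstone has remained the benchmark for wavelet thresholding; see, for example, Lin *et al.* (2016, Remarks 4 and 10). We know of no published improvement that is uniform in the positions of the jumps.

We show that, for hard thresholding, this order is never attained. The reason is that few coefficients of a piecewise polynomial can have the same order of magnitude. When the filter consists of algebraic numbers, the second factor $\log n$ can be replaced by a power of $\log\log n$. It cannot be removed: for every wavelet considered, and every monotone term-by-term rule, there are jump positions at which a factor $\log\log n$ is lost. For the Haar wavelet, the worst-case MISE over step functions with $k$ jumps is asymptotic to $(4k-2)\delta^2\log_2\log n$. For other wavelets we do not determine the exact power of $\log\log n$. The same construction shows that Theorem 2.2 of Patil and Wood (2004) needs a further restriction on the threshold.

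In Gaussian regression, estimators that search over partitions pay only $n^{-1}\log n$ per jump; see Boysen *et al.* (2009) and Shen *et al.* (2020). Our lower bound concerns the price of treating coefficients separately. Its first step is in the spirit of Cai's (2008) work on separable rules over Besov balls. The upper bound uses products of refinement matrices, as in Daubechies and Lagarias (1992). It also uses the separation of algebraic numbers, a device familiar from Garsia's (1962) study of Bernoulli convolutions.

Section 2 contains the theorems and the counterexample. Lemmas are collected in Section 3 and applied in Section 4.

## 2. Main results

### 2.1. Wavelet transform

Throughout, $\phi$ and $\psi$ are the real father and mother wavelets of an orthonormal multiresolution analysis. They are bounded, vanish outside $[0,L]$, and satisfy $\int\phi=1$ and

$$\phi(t)=\sqrt2\sum_{l=0}^Lh_l\,\phi(2t-l),\qquad \psi(t)=\sqrt2\sum_{l=0}^L(-1)^lh_{L-l}\,\phi(2t-l), \tag{2.1}$$

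with $h_0h_L\ne0$. For some $r\ge1$ we have $\int t^m\psi=0$ for $0\le m<r$, and we put $\kappa=(r!)^{-1}\int t^r\psi$.

Call the wavelet *algebraic* if every $h_l$ is an algebraic number. The extremal phase and least asymmetric wavelets of Daubechies (1992) are algebraic, because their filters come from factorizing polynomials with rational coefficients. For these, $L=2r-1$.

Given $p>0$, write $p_i=p2^i$, $\phi_j(t)=p^{1/2}\phi(pt-j)$ and $\psi_{ij}(t)=p_i^{1/2}\psi(p_it-j)$. Let $b_{ij}(f)=\int f\psi_{ij}$, and let $S_{ij}$ be the open interval $(j/p_i,(j+L)/p_i)$ which carries $\psi_{ij}$.

A *piecewise polynomial* will always have degree less than $r$, with no continuity required at the knots. Let $\omega(q)$ be the least number such that

$$\#\{(i,j):0\le i<q,\ \eta<|b_{ij}(f)|\le2\eta\}\le k\,\omega(q) \tag{2.2}$$

for all $\eta>0$, all $k\ge1$ and all piecewise polynomials $f$ on $\mathbb R$ with at most $k$ knots. By dilation, $\omega$ does not depend on $p$. Clearly $1\le\omega(q)\le Lq$, and the usual accounting corresponds to the upper value.

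### 2.2. Wavelet-based estimators

We observe on $[0,1]$ a counting process $N_n$ and a predictable process $Y_n\ge0$ such that $M_n(t)=N_n(t)-\int_0^t\alpha Y_n$ is a local martingale. Set $\alpha=0$ outside $[0,1]$, and read $1/Y_n$ as zero where $Y_n=0$. The coefficients $b_j=\int\alpha\phi_j$ and $b_{ij}=b_{ij}(\alpha)$ are estimated by

$$\hat b_j=\int_0^1\frac{\phi_j}{Y_n}\,\mathrm dN_n,\qquad\hat b_{ij}=\int_0^1\frac{\psi_{ij}}{Y_n}\,\mathrm dN_n .$$

The estimator of Patil and Wood is

$$\hat\alpha_n=\sum_j\hat b_j\phi_j+\sum_{i=0}^{q-1}\sum_j\hat b_{ij}\mathbf 1\{|\hat b_{ij}|>\delta\}\psi_{ij}. \tag{2.3}$$

More generally, an estimator $\tilde\alpha$ is *monotone termwise* if $b_{ij}(\tilde\alpha)=T_{ij}(\hat b_{ij})$ for all $i\ge0$ and all $j$. The $T_{ij}$ are arbitrary non-random, non-decreasing functions, which may depend on $n$. This covers hard and soft thresholding, level-dependent thresholds, and asymmetric thresholds of the kind suggested by Kolaczyk (1999).

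Fix $B>0$. Fix also an $r$-fold integral $\gamma$ of a function that vanishes outside $[0,1]$ and is continuous apart from finitely many jumps. Let $\mathcal A_k$ be the class of $\alpha:[0,1]\to[0,B]$ for which $\alpha-\gamma$ is a piecewise polynomial with at most $k$ knots in $(0,1)$. Each intensity covered by Theorem 2.2 of Patil and Wood belongs to such a class.

Let $\mathcal S_k$ be the class of step functions $[0,1]\to[0,B]$ with at most $k$ jumps. It is contained in $\mathcal A_k$ when $\gamma=0$.

Square errors are integrated over $\mathbb R$. Our lower bounds use only wavelets carried by $[0,1]$, so they also hold for integration over $[0,1]$.

### 2.3. The $Y$ process

We make two assumptions, uniformly over the intensities considered.

**(Y1)** For some $\epsilon_0>0$, $Y_n$ takes no values in $(0,\epsilon_0)$.

**(Y2)** For some function $u\ge\lambda_0>0$ and every $s>0$,
$$\sup_t\mathrm E|n^{-1}Y_n(t)-u(t)|^s=O(n^{-s/2}).$$
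The function $u$ may depend on $\alpha$, within an equicontinuous family.

These are uniform versions of (A2)–(A4) of Patil and Wood. Their pathwise condition (A5) is not needed. The *Poisson model* is the case $Y_n\equiv n$.

### 2.4. Main results

The first theorem is deterministic.

**Theorem 2.1.** *For every wavelet as in Section 2.1,*
$$\{1-o(1)\}\log_2q\le\omega(q)=o(q)\qquad\text{as }q\to\infty.$$
*If the wavelet is algebraic, then $\omega(q)=O\{(\log q)^{r+L}\}$.*

**Theorem 2.2.** *Assume* (Y1) *and* (Y2), *and suppose that*

$$p\ge1,\qquad p_q=o(n/\log n),\qquad\delta\ge C(n^{-1}\log n)^{1/2}. \tag{2.4}$$

(i) *Let $0<\theta<\lambda_0C^2/(2B)$, and suppose that $\gamma=0$ or $p^{2r+1}\delta^2\to\infty$. Then, uniformly in $k\ge1$ and $\alpha\in\mathcal A_k$,*

$$\mathrm E\Big|\int(\hat\alpha_n-\alpha)^2-\sum_j(\hat b_j-b_j)^2-\sum_{i\ge0}\sum_jb_{ij}(\gamma)^2\Big|=O\{k\delta^2\omega(q)+kp_q^{-1}+n^{-\theta}\}. \tag{2.5}$$

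(ii) *Suppose that $p\to\infty$, $p^{2r+1}\delta^2\to\infty$, $C^2>4rB/\{(2r+1)\lambda_0\}$, and that $k=k_n\ge1$ satisfies*

$$k\{\delta^2\omega(q)+p_q^{-1}\}=o(n^{-1}p+p^{-2r}). \tag{2.6}$$

*Then* (1.1) *holds uniformly over $\mathcal A_k$.*

**Theorem 2.3.** *Consider the Poisson model and any wavelet as in Section 2.1, and fix $\epsilon\in(0,1)$. There is $c>0$ such that, for all large $n$ and all $p$ and $k$ in $[1,n^{1-\epsilon}]$, every monotone termwise estimator satisfies*

$$\sup_{\alpha\in\mathcal S_k}\mathrm E\int(\tilde\alpha-\alpha)^2\ge c\,k\,n^{-1}\log n\,\log\log n .$$

**Theorem 2.4.** *Assume* (Y1) *and* (Y2). *Take the Haar wavelet, $p=1$, and $\delta=C(n^{-1}\log n)^{1/2}$ with $C^2>2B/\lambda_0$. Suppose that $p_q\delta^2\to0$ and $p_q\delta^2\log\log n\to\infty$. Then, for each fixed $k\ge1$,*

$$\sup_{\alpha\in\mathcal S_k}\mathrm E\int(\hat\alpha_n-\alpha)^2\sim(4k-2)\,\delta^2\log_2\log n .$$

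**Remark 2.1** *How many jumps are harmless.* Take an algebraic wavelet, $p\asymp n^{1/(2r+1)}$, $p_q\asymp n/(\log n\log\log n)$ and $\delta=C(n^{-1}\log n)^{1/2}$, with $C$ as in Theorem 2.2(ii). Then (1.1) holds uniformly over $\mathcal A_k$ if

$$k=o\Big\{\frac{n^{1/(2r+1)}}{\log n\,(\log\log n)^{r+L}}\Big\}.$$

The usual accounting would put $(\log n)^2$ in the denominator. In the other direction, suppose that $k$ is of larger order than $n^{1/(2r+1)}/(\log n\log\log n)$. Then, in the Poisson model, no monotone termwise estimator with this $p$ retains even the rate $n^{-2r/(2r+1)}$ over $\mathcal S_k$.

**Remark 2.2** *The bad positions are rare.* Put $\Psi(y)=\int_y^\infty\psi$. A step of height $H$ at $x$ has coefficients

$$Hp_i^{-1/2}\Psi(p_ix-j). \tag{2.7}$$

Take $p=H=1$ and average the count in (2.2) over $x\in[0,1]$. The result is the sum over $i$ of the measures of the sets $\{y:\eta2^{i/2}<|\Psi(y)|\le2\eta2^{i/2}\}$. Each $y\in(0,L)$ lies in at most two of these sets, so the average is at most $2L$.

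### 2.5. An example

Take any wavelet of order $r$ as in Section 2.1, the Poisson model, and the fixed intensity $\alpha=1+\mathbf 1_{(1/2,1]}$. Write $p_*=n^{1/(2r+1)}$, and let

$$p\in[p_*,p_*+2],\qquad\delta^2=\frac{n^{-2r/(2r+1)}}{(\log\log n)^{1/2}},\qquad p_q\asymp n^{2r/(2r+1)}(\log\log n)^{1/4}.$$

Then $q\to\infty$, $p_q\delta^2\to0$, $p^{2r+1}\delta^2\to\infty$, $n\delta^2/\log n\to\infty$ and $p_q^{2r+1}n^{-2r}\to\infty$. All the hypotheses of Theorem 2.2 of Patil and Wood (2004) hold, and that theorem asserts a MISE of order $n^{-2r/(2r+1)}$. We show in Section 4 that $p=p_n$ can be chosen in the stated range so that

$$\mathrm E\int(\hat\alpha_n-\alpha)^2\ge c\,n^{-2r/(2r+1)}(\log\log n)^{1/2}. \tag{2.8}$$

The step that fails is the bound on the sums $s_1$ and $s_2$ at the end of their proof. The failure concerns unusually large thresholds, and adding condition (2.6) restores (1.1).

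## 3. Auxiliary results

The letters $A$ and $c$ denote positive constants which may change from line to line. In Lemmas 3.3–3.5 they depend only on the wavelet and $r$.

### 3.1. Two inequalities

The first is Bernstein's inequality for counting process martingales. If $g$ is predictable, $|g|\le a$ and $\int_0^1g^2\alpha Y_n\le v$, then

$$P\Big(\Big|\int_0^1g\,\mathrm dM_n\Big|>y\Big)\le2\exp\Big(-\frac{y^2}{2v+2ay/3}\Big). \tag{3.1}$$

See Shorack and Wellner (1986, Appendix B). It also follows from inequality (3.2) of Patil and Wood (2004).

The second is Liouville's inequality. Let $h=(h_0,\dots,h_L)$ be algebraic. Let $\Pi$ be a polynomial of total degree at most $d$, with integer coefficients whose absolute values sum to at most $S$. If $\Pi(h)\neq0$, then

$$|\Pi(h)|\ge\exp\{-A(d+\log S)\}, \tag{3.2}$$

where $A$ depends only on $h$. To see this, choose a positive integer $a$ such that each $ah_l$ is an algebraic integer. Then $a^d\Pi(h)$ is a non-zero algebraic integer of bounded degree. Its conjugates have modulus at most $Se^{Ad}$, and their product is a non-zero integer.

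### 3.2. Some lemmas

**Lemma 3.1.** *Assume* (Y1), (Y2) *and $0\le\alpha\le B$. Let $\zeta$ be one of the functions $\phi_j$, $\psi_{ij}$, and let $\xi$ be the error of the corresponding empirical coefficient. The following hold uniformly.*

(i) $\mathrm E\xi^2=n^{-1}\int\zeta^2\alpha/u+o(n^{-1})$.

(ii) *Let $\zeta=\psi_{ij}$ with $i<q$, and let $p_q=o(n/\log n)$. If $x=C(n^{-1}\log n)^{1/2}$ and $0<\theta<\lambda_0C^2/(2B)$, then $\mathrm E\,\xi^2\mathbf 1\{|\xi|>x\}=O(n^{-1-\theta})$.*

**Proof.** Fix $0<\lambda<\lambda_0$ and write $\xi=\xi_1+\xi_2$, where

$$\xi_1=\int\frac{\zeta\mathbf 1\{Y_n\ge\lambda n\}}{Y_n}\,\mathrm dM_n,\qquad\xi_2=\int\frac{\zeta\mathbf 1\{0<Y_n<\lambda n\}}{Y_n}\,\mathrm dM_n-\int\zeta\alpha\mathbf 1\{Y_n=0\}.$$

By (Y1), (Y2) and Markov's inequality, for every $s>0$,
$$\mathrm E\xi_2^2\le2(B/\epsilon_0+B^2)\sup_tP\{Y_n(t)<\lambda n\}=O(n^{-s}).$$
Also $\mathrm E\xi_1^2=\int\zeta^2\alpha\,\mathrm E[\mathbf 1\{Y_n\ge\lambda n\}/Y_n]$. On the event $Y_n\ge\lambda n$ we have $|n/Y_n-1/u|\le|Y_n/n-u|/(\lambda\lambda_0)$. This gives (i).

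For (ii), choose $\lambda$, $\epsilon$ and $\theta'$ so that $\theta<\theta'<\lambda(1-\epsilon)^2C^2/(2B)$, and put $x'=(1-\epsilon)x$. Apply (3.1) to $\xi_1$ with $v=B/(\lambda n)$ and $a=p_q^{1/2}\|\psi\|_\infty/(\lambda n)$. Since $ax'=o(v)$, for large $n$ we get
$$P(|\xi_1|>y)\le2n^{-\theta'y/x'}\qquad(y\ge x').$$
Hence $\mathrm E\,\xi_1^2\mathbf 1\{|\xi_1|>x'\}=O(x^2n^{-\theta'})$. The result follows from

$$\xi^2\mathbf 1\{|\xi|>x\}\le(1-\epsilon)^{-2}\xi_1^2\mathbf 1\{|\xi_1|>x'\}+\epsilon^{-2}\xi_2^2.\qquad\square$$

The next lemma supplies the bad positions.

**Lemma 3.2.** *Fix $\epsilon\in(0,1)$ and an integer $m\ge0$. Let $I$ be a closed interval of length $|I|\le1/p$, let $H\ne0$ and $\eta>0$, and suppose that $\sigma=|I|H^2/\eta^2$ is sufficiently large. Then there are a point $x\in I$ and at least $(1-\epsilon)\log_2\log\sigma$ pairs $(i,j)$ such that*

$$(1-\epsilon)\eta<|H|p_i^{-1/2}|\Psi(p_ix-j)|\le\eta,\qquad p_i\le\frac{AH^2}{\eta^2\log\sigma}.$$

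*Each pair has $i\ge m$, $2^m\mid j$ and $S_{ij}\subset S_{i-m,j/2^m}\subset I$. The ranges $[i-m,i]$ of different pairs are disjoint. For the Haar wavelet, $x$ lies in the left half of each $S_{ij}$.*

**Proof.** We construct intervals $I=I_0\supset I_1\supset\cdots$, and write $\sigma_l=|I_l|H^2/\eta^2$. Suppose that $\sigma_l\ge\log\sigma$. Let $i'$ be the least integer with $(L+1)/p_{i'}\le|I_l|$, so that $i'\ge1$. Some $S_{i'j'}$ lies in $I_l$. Take $(i,j)=(i'+m,2^mj')$. Then $p_i\le A/|I_l|$, which gives the bound on $p_i$.

The function $F(x)=|H|p_i^{-1/2}|\Psi(p_ix-j)|$ vanishes outside $S_{ij}$. Its maximum is at least $c\eta\sigma_l^{1/2}>\eta$, and its Lipschitz constant is at most $A|H||I_l|^{-1/2}$. So the first point at which $F=\eta$ is the right endpoint of an interval $I_{l+1}\subset S_{ij}$, of length $c\eta|I_l|^{1/2}/|H|$, on which $(1-\epsilon)\eta<F\le\eta$. For the Haar wavelet this interval lies in the left half of $S_{ij}$. Since $|I_{l+1}|\le L/p_i$, the next value of $i'$ exceeds $i$.

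We have $\sigma_{l+1}=c\sigma_l^{1/2}$, where we may take $c\le1$. Thus $\sigma_l\ge c^2\sigma^{2^{-l}}$, and the construction continues for at least $\log_2\log\sigma-O(\log\log\log\sigma)$ steps. Take $x$ in the last interval. $\square$

The remaining lemmas concern the coefficients produced by a tight cluster of knots. Take $p=1$, let $i$ range over all integers, and put $\phi_{ij}(t)=2^{i/2}\phi(2^it-j)$. Fix a level $\nu$ and an interval $[x,y]$ of length $2^{-\nu}$. For $i\le\nu$, let

$$Z_i=\{j:S_{ij}\cap[x,y]\ne\emptyset\}=\{\lfloor2^ix\rfloor-L+1,\dots,\lceil2^iy\rceil-1\}.$$

This set has $L$ or $L+1$ elements. Let $\mathcal E$ be the space of functions

$$e=e'+e'',\qquad e'=\pi\mathbf 1_{(y,\infty)},\qquad e''=\sum_{j\in Z_\nu}c_j\phi_{\nu j},$$

where $\pi$ is a polynomial of degree less than $r$. Primes on elements of $\mathcal E$ always denote these two components. The dimension of $\mathcal E$ is at most $D=r+L+1$.

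Let $V_i(e)$ be the vector of the numbers $\int e\phi_{ij}$, where $j$ runs through $Z_i$ and the next $r$ integers. We call the last $r$ entries *outer*. Write $|e|_i$ for the maximum norm of $V_i(e)$.

**Lemma 3.3.** (i) *For $i<\nu$ and $j\in Z_i$, both $V_i(e)$ and $b_{ij}(e)$ are linear functions of $V_{i+1}(e)$. Their matrices belong to a finite list depending only on the wavelet and $r$, and have entries that are integer combinations of $h_0,\dots,h_L$.*

(ii) *Each map $V_i:\mathcal E\to\mathbb R^{\#Z_i+r}$ is onto.*

(iii) *For $i\le l\le\nu$,*
$$|e'|_i+|e''|_i\le A|e|_i,\qquad|e'|_l\le A2^{-(l-i)/2}|e'|_i,\qquad|e''|_i\le A2^{-(l-i)/2}|e''|_l .$$

**Proof.** (i) By (2.1), $\phi_{ij}$ and $\psi_{ij}$ are combinations of $\phi_{i+1,2j},\dots,\phi_{i+1,2j+L}$, all of which are carried by $S_{ij}$. Downward induction on $i$ shows that $\int e''\phi_{ij}=0$ for $j\notin Z_i$.

Thus $\int e\phi_{ij}$ is zero for $j$ to the left of $Z_i$, and equals $\int\pi\phi_{ij}$ for $j$ to the right. The latter is a polynomial in $j$ of degree less than $r$, so its values are integer combinations of the outer entries. Now apply (2.1). The resulting matrices depend only on the parity of $\lfloor2^{i+1}x\rfloor$, on $\#Z_{i+1}$, and on the position of $j$ in $Z_i$.

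(ii) This is a form of local linear independence; compare Meyer (1991). Since $\int\phi=1$, the polynomial $j\mapsto\int\pi\phi_{ij}$ has the same degree as $\pi$. So the outer entries can be prescribed by choosing $\pi$.

The other entries can then be prescribed by choosing $e''$. This is clear at level $\nu$. It follows for all $i<\nu$ once we show that the matrix $(h_{l-2j})_{j\in Z_i,\,l\in Z_{i+1}}$ has independent rows.

Suppose that $F=\sum_{j\in Z_i}v_j\phi_{ij}=\sum_la_l\phi_{i+1,l}$ has $a_l=0$ for all $l\in Z_{i+1}$. Write $F=F_-+F_+$, according as $l$ lies to the left or to the right of $Z_{i+1}$. Each $\psi_{ij}$ involves only $L+1$ consecutive values of $l$, and $\#Z_{i+1}\ge L$, so it cannot involve both sides. Since $F$ is orthogonal to all the $\psi_{ij}$, so are $F_-$ and $F_+$. Each of them is therefore a finite combination of the $\phi_{ij}$.

Let $j$ be the largest index occurring in $F_-$. As $h_L\ne0$, the index $2j+L$ lies to the left of $Z_{i+1}$. The intervals $S_{ij}$ and $S_{i+1,2j+L}$ have the same right endpoint, so $j$ lies to the left of $Z_i$. Similarly, as $h_0\ne0$, every index occurring in $F_+$ lies to the right of $Z_i$. Hence all the $v_j$ vanish.

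(iii) Let $\|\pi\|_i=2^{-i/2}\sup\{|\pi(t)|:|t-y|\le2^{-i}\}$. The outer entries are

$$2^{-i/2}\int\pi(y+2^{-i}s)\,\phi(s-z-m)\,\mathrm ds\qquad(0\le m<r),$$

for some $z\in[0,1]$. By equivalence of norms on polynomials and compactness in $z$, their largest modulus lies between two constant multiples of $\|\pi\|_i$. The other entries of $V_i(e')$ are at most $A\|\pi\|_i$. This proves the first two inequalities.

For the third, expand $\phi_{ij}$ in the functions $\phi_{lm}$. The coefficients are at most $\|\phi\|_\infty\|\phi\|_12^{-(l-i)/2}$ in modulus, and only $m\in Z_l$ contributes to $\int e''\phi_{ij}$. $\square$

Call a set $\Lambda$ of pairs $(i,j)$, with $i<\nu$ and $j\in Z_i$, *flat* if there is $f\in\mathcal E$ such that

$$1<|b_{ij}(f)|\le2\qquad\text{for all }(i,j)\in\Lambda. \tag{3.3}$$

Its *rank* is the dimension of the span of the functionals $b_{ij}$, $(i,j)\in\Lambda$, on $\mathcal E$. The rank is at most $D$, and is zero only if $\Lambda$ is empty.

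A *block of length $R$ ending at $t$* is a set of levels $\{t-R,\dots,t-1\}$ with $t\le\nu$. It is *full* if the part of $\Lambda$ at those levels has the same rank as $\Lambda$. The next lemma is the main step.

**Lemma 3.4.** *There are finite numbers $\Gamma(R)$, depending only on $R$, $r$ and the wavelet, such that a non-empty flat set has at most $\Gamma(R)$ disjoint full blocks of length $R$. If the wavelet is algebraic, then $\sup_R\Gamma(R)<\infty$.*

**Proof.** Let $f$ satisfy (3.3).

*Step 1. A small representative for each full block.* Consider a full block ending at $t$. By Lemma 3.3(i), each functional $b_{ij}$ in the block has the form $w_{ij}V_t$, where the row vector $w_{ij}$ is a product of at most $R$ matrices from the finite list. In particular,

$$|b_{ij}(e)|\le A^R|e|_t. \tag{3.4}$$

The equations $w_{ij}V=b_{ij}(f)$, for the pairs of $\Lambda$ in the block, are consistent and have right-hand sides bounded by 2. Solve them by Cramer's rule, using a maximal non-singular submatrix. For given $R$ only finitely many such submatrices can occur. So there is a solution with maximum norm at most some finite $K=K(R)\ge1$.

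The determinants involved are integer polynomials in $h$, with degree at most $DR$ and coefficient sum at most $A^R$ in the sense of (3.2). In the algebraic case we may therefore take $K\le e^{AR}$.

By Lemma 3.3(ii), the solution is $V_t(e)$ for some $e\in\mathcal E$. Since the block is full,

$$|e|_t\le K,\qquad b_{ij}(e)=b_{ij}(f)\quad\text{for all }(i,j)\in\Lambda. \tag{3.5}$$

*Step 2. Splitting a representative.* Suppose that there are $3D+3$ full blocks ending at levels $t_1<t_2<\cdots$, with $t_{s+1}-t_s\ge G$. Let $e_1,e_2,\dots$ be the corresponding functions in (3.5).

From among them choose a basis of their span with largest absolute determinant. By Cramer's rule, every $e_s$ is a combination of the basis elements with coefficients in $[-1,1]$. The basis has at most $D$ elements, so there are three consecutive indices $a-1,a,a+1$ which it does not use. Write

$$e_a=f_1+f_2,$$

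where $f_1$ collects the basis terms with $s<a-1$ and $f_2$ collects those with $s>a+1$.

Put $\mu=K2^{-G/2}$. By Lemma 3.3(iii),

$$|f_1'|_{t_{a-1}}+|f_1'|_{t_a}\le A\mu,\qquad|f_2''|_{t_a}+|f_2''|_{t_{a+1}}\le A\mu .$$

Since $f_1''=e_a''-f_2''$ and $f_2'=e_a'-f_1'$, it follows that $|f_1''|_{t_a}+|f_2'|_{t_a}\le AK$. A second use of Lemma 3.3(iii) gives $|f_1''|_{t_{a-1}}+|f_2'|_{t_{a+1}}\le A\mu$. Hence

$$|f_1|_{t_{a-1}}+|f_2|_{t_{a+1}}\le A\mu. \tag{3.6}$$

*Step 3. Conclusion.* By (3.5), there are numbers $z_1,z_2$ such that $b_{ij}(f_1)=z_1b_{ij}(f)$ and $b_{ij}(f_2)=z_2b_{ij}(f)$ throughout $\Lambda$. Also $z_1+z_2=1$.

Evaluate the first identity at a pair in block $a-1$, and the second at a pair in block $a+1$. From (3.3), (3.4) and (3.6),

$$1\le|z_1|+|z_2|\le A^{R+1}K2^{-G/2}.$$

This is false when $G$ is a large enough constant multiple of $R+\log K$. With that $G$ we may take $\Gamma(R)=(3D+3)\lceil G/R\rceil$, which is bounded when $K\le e^{AR}$. $\square$

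**Lemma 3.5.** *Let $U_\rho(q)$ be the largest size of a flat set of rank at most $\rho$ lying within $q$ consecutive levels, the maximum being also over $\nu$ and $[x,y]$. Then $U_D(q)=o(q)$. In the algebraic case, $U_D(q)=O\{(\log q)^{D-1}\}$.*

**Proof.** We use induction on $\rho$, starting from $U_0=0$. Each level carries at most $L+1$ pairs. The part of the set in a block that is not full is a flat set of smaller rank. Covering the levels by blocks of length $R$ gives

$$U_\rho(q)\le(q/R+1)U_{\rho-1}(R)+(L+1)R\,\Gamma(R).$$

Divide by $q$, let $q\to\infty$, and then let $R\to\infty$. This proves the first assertion.

For the second, let $\Gamma=\sup_R\Gamma(R)$ and suppose, without loss of generality, that $q=2^m$. Bisect the range of levels repeatedly, stopping at any block that is not full or has length one. At most $\Gamma$ blocks of each length are full. We therefore finish with at most $\Gamma$ full blocks of length one and at most $2\Gamma m$ blocks that are not full. Thus

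$$U_\rho(q)\le(L+1)\Gamma+2\Gamma m\,U_{\rho-1}(q),$$

and so $U_\rho(q)=O(m^{\rho-1})$. $\square$

## 4. Proofs of theorems

**Proof of Theorem 2.1.** For the lower bound, use Lemma 3.2 with $p=H=1$, $I=[0,1]$, $m=0$, $\eta^2=2^{-q}$ and small $\epsilon$. For large $q$ all the pairs obtained have $i<q$, and their coefficients have modulus in $(\eta/2,\eta]$.

For the upper bounds we may take $p=\eta=1$ in (2.2). At level $i$, link two consecutive knots of $f$ if they are less than $L2^{-i}$ apart, and call the resulting groups *clusters*. These partitions become finer as $i$ increases, so at most $2k-1$ different clusters ever occur. If $b_{ij}(f)\ne0$, then $S_{ij}$ contains a knot, and all the knots it contains lie in one cluster of level $i$. Assign $(i,j)$ to that cluster.

Call a cluster *wide* at level $i$ if its diameter $d$ exceeds $2^{-i-1}$. It then receives at most $2^id+L+1\le(2L+3)2^id$ pairs at that level. The diameter is the sum of the gaps inside the cluster. A gap $g$ lies inside a cluster only at levels with $2^ig<L$, and over these levels $\sum_i2^ig\le2L$. So wide clusters receive $O(k)$ pairs in all.

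Now fix a cluster, and let $\nu-1$ be the last level below $q$ at which it occurs and is not wide. Enclose it in an interval $[x,y]$ of length $2^{-\nu}$. Modify $f$ by extending to infinity the two polynomials adjacent to the cluster, and then subtract the left one. The coefficients assigned to the cluster are unchanged.

The new function is $\pi\mathbf 1_{(y,\infty)}$ plus a function carried by $[x,y]$. Replace the latter by its projection on the span of the $\phi_{\nu j}$. This gives an element of $\mathcal E$ with the same coefficients $b_{ij}$ for $i<\nu$. Hence the pairs assigned to the cluster while it is not wide, and counted in (2.2), form a flat set.

It follows that $\omega(q)\le2U_D(q)+O(1)$. Lemma 3.5 completes the proof, since $D-1=r+L$. $\square$

**Proof of Theorem 2.2.** Write $f=\alpha-\gamma$, which has at most $k+2$ knots, counting 0 and 1. Put $f_{ij}=b_{ij}(f)$, $\gamma_{ij}=b_{ij}(\gamma)$ and $\xi_{ij}=\hat b_{ij}-b_{ij}$. Taylor's theorem gives $|\gamma_{ij}|\le Ap_i^{-r-1/2}$, so under either hypothesis of (i) we have $|\gamma_{ij}|\le2^{-i/2}o(\delta)$ uniformly.

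Let $\ell_{ij}=\{b_{ij}(\hat\alpha_n)-b_{ij}\}^2$. By Parseval's identity, the left-hand side of (2.5) is at most $\sum_{ij}\mathrm E|\ell_{ij}-\gamma_{ij}^2|$. Call $(i,j)$ *singular* if $S_{ij}$ contains a knot, and *regular* otherwise.

*Step 1. Regular pairs.* Here $b_{ij}=\gamma_{ij}$. So $\ell_{ij}=\gamma_{ij}^2$ unless $i<q$ and $S_{ij}\subset[0,1]$, and there are at most $p_q\le n$ such pairs. For these, for small fixed $\epsilon$ and large $n$,

$$|\ell_{ij}-\gamma_{ij}^2|=|\xi_{ij}^2-\gamma_{ij}^2|\mathbf 1\{|\hat b_{ij}|>\delta\}\le\xi_{ij}^2\mathbf 1\{|\xi_{ij}|>(1-\epsilon)\delta\}.$$

By Lemma 3.1(ii), with $(1-\epsilon)C$ in place of $C$, their total contribution is $O(n^{-\theta})$.

*Step 2. Singular pairs.* There are at most $(k+2)L$ of these at each level, so their $\gamma_{ij}^2$ sum to $O(k\delta^2)$. For $i\ge q$ we have $\ell_{ij}=b_{ij}^2\le A/p_i$, and these sum to $O(k/p_q)$.

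Let $i<q$. If $|b_{ij}|>2\delta$ and $|\hat b_{ij}|\le\delta$, then $|b_{ij}|\le2|\xi_{ij}|$. In every case, therefore,

$$\ell_{ij}\le4\xi_{ij}^2+b_{ij}^2\mathbf 1\{|b_{ij}|\le2\delta\}\le4\xi_{ij}^2+2\gamma_{ij}^2+2f_{ij}^2\mathbf 1\{|f_{ij}|\le3\delta\}. \tag{4.1}$$

By Lemma 3.1(i), the terms $\xi_{ij}^2$ contribute $O(kq/n)$. This is $O(k\delta^2)$, since $q\le\log_2n$. Splitting $(0,3\delta]$ into dyadic ranges and using (2.2), we get

$$\sum_{i<q}\sum_jf_{ij}^2\mathbf 1\{|f_{ij}|\le3\delta\}\le(k+2)\omega(q)\sum_{m\ge0}9\delta^24^{-m}=12(k+2)\delta^2\omega(q).$$

This proves (i).

*Step 3. The leading terms.* Under the conditions of (ii) we may take $\theta>2r/(2r+1)$. The right-hand side of (2.5) is then $o(n^{-1}p+p^{-2r})$. It remains to evaluate the two sums, which we do as in Patil and Wood (2004).

Apart from boundedly many $j$ at each level,
$$\gamma_{ij}=p_i^{-r-1/2}\{\kappa\gamma^{(r)}(j/p_i)+o(1)\}$$
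uniformly, and only $O(p_i)$ of the $\gamma_{ij}$ are non-zero. Summing the squares gives the second term of (1.1), since $\alpha^{(r)}=\gamma^{(r)}$ almost everywhere.

By Lemma 3.1(i),

$$\sum_j\mathrm E(\hat b_j-b_j)^2=\frac pn\int_0^1w(pt)\frac{\alpha(t)}{u(t)}\,\mathrm dt+o(p/n),$$

where $w(t)=\sum_j\phi(t-j)^2$ is bounded and has period one and mean one. The function $f$ is uniformly bounded on $[0,1]$ and has $O(k)$ monotone pieces, so $\alpha$ has total variation $O(k)$. Also $k=o(p)$, by (2.6) and the conditions $n\delta^2\to\infty$ and $p^{2r+1}\delta^2\to\infty$.

Approximate $\alpha/u$ by a constant on each period of $w(pt)$, using the equicontinuity of $u$. This shows that the integral is $\int\alpha/u+o(1)$ uniformly, and proves (ii). $\square$

**Proof of Theorem 2.3.** Put $\beta=B/2$ and $\eta^2=\epsilon\beta\log n/(36n)$. Consider only pairs with $S_{ij}\subset[0,1]$ and $p_i\le n(\log n)^{-3/2}$. Call such a pair *active* if $T_{ij}(2\eta)>\eta/4$ or $T_{ij}(-2\eta)<-\eta/4$.

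*Step 1. We may assume that few pairs are active.* Let $P_0$ and $P_\pm$ correspond to the intensities $\beta$ and $\beta\pm3\eta\psi_{ij}$. These take values in $(0,B)$ for large $n$.

Under $P_\pm$, the coefficient $\hat b_{ij}$ has mean $\pm3\eta$ and variance at most $B/n=o(\eta^2)$. So $P_\pm(\pm\hat b_{ij}\ge2\eta)\ge1/2$. The Poisson likelihood ratio satisfies
$$\mathrm E_0(\mathrm dP_\pm/\mathrm dP_0)^2=\exp(9n\eta^2/\beta)=n^{\epsilon/4}.$$
By the Cauchy–Schwarz inequality, $P_0(\pm\hat b_{ij}\ge2\eta)\ge n^{-\epsilon/4}/4$.

By monotonicity, each active pair adds at least $\eta^2n^{-\epsilon/4}/64$ to the MISE at the constant intensity $\beta$. If more than $n^{1-\epsilon/2}$ pairs are active, that MISE is at least $k\eta^2n^{\epsilon/4}/64$, and the theorem follows.

*Step 2. Placing the jumps.* Otherwise, divide $[0,1]$ into $\lceil3n^{1-\epsilon/2}\rceil$ equal cells. At least $k$ cells contain no $S_{ij}$ belonging to an active pair.

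In each of $k$ such cells apply Lemma 3.2, with $H=\beta$, $m=0$, and $1/2$ in place of its $\epsilon$. Here $\sigma\ge n^{\epsilon/3}$ for large $n$, and the pairs obtained have $p_i=O\{n/(\log n)^2\}$. Let $\alpha$ alternate between $\beta$ and $B$, changing value at the $k$ resulting points.

At least $ck\log\log n$ inactive pairs now have $\eta/2<|b_{ij}|\le\eta$. For each, Chebyshev's inequality gives $P(|\hat b_{ij}|\le2\eta)\ge1/2$, and on that event $|T_{ij}(\hat b_{ij})|\le\eta/4$. Each therefore adds at least $\eta^2/32$ to the MISE. $\square$

**Proof of Theorem 2.4.** Let $Q(\alpha,\eta)=\sum_{i\ge0}\sum_jb_{ij}^2\mathbf 1\{|b_{ij}|\le\eta\}$.

*Step 1. Reduction to $Q$.* Fix $\epsilon\in(0,1)$. In the proof of Theorem 2.2, take $\gamma=0$ and $\theta>1$, and replace (4.1) by

$$\ell_{ij}\le(1+1/\epsilon)^2\xi_{ij}^2+b_{ij}^2\mathbf 1\{|b_{ij}|\le(1+\epsilon)\delta\}.$$

The scaling coefficient contributes $O(n^{-1})$. So the MISE is at most $Q\{\alpha,(1+\epsilon)\delta\}+o(\delta^2\log\log n)$.

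On the other hand, $P(|\xi_{ij}|>\epsilon\delta)\to0$ uniformly, so the MISE is at least $\{1-o(1)\}Q\{\alpha,(1-\epsilon)\delta\}$. It suffices to prove that

$$\sup_{\alpha\in\mathcal S_k}Q(\alpha,\eta)\sim(4k-2)\eta^2\log_2\log(1/\eta)\qquad(\eta\to0). \tag{4.2}$$

*Step 2. Upper bound.* Index the coefficients by half-open dyadic intervals $I$. If $\alpha$ has jumps $H_l$ at points $x_l$, then

$$|b_I|=|I|^{-1/2}\Big|\sum_{x_l\in I}H_l\operatorname{dist}(x_l,\partial I)\Big| .$$

Group the intervals according to the non-empty set of jump points that they contain. There are at most $2k-1$ groups. Each is a chain in which every interval is one half of its predecessor. We show that a chain contributes at most $2\eta^2\log_2\log(1/\eta)+O(\eta^2)$ to $Q$.

The last member of the chain, if there is one, contributes at most $\eta^2$, and we set it aside. For any other member $I$, let $z_I$ be the endpoint that it shares with its successor. Then $b_I^2=|I|^{-1}\{\sum H_l(x_l-z_I)\}^2$, the sum being over the jumps of the chain.

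Put $H=\sum H_l$, so that $|H|\le B$. If $H=0$, then $b_I^2$ doubles at each step, and the contribution is at most $2\eta^2$. Otherwise, with $x^*=\sum H_lx_l/H$,

$$b_I^2=H^2(x^*-z_I)^2/|I| .$$

A *run* is a maximal stretch of the chain on which $z_I$ is constant. Along a run $b_I^2$ doubles at each step, so each run contributes at most $2\eta^2$.

Consider first the members whose closures do not contain $x^*$. By symmetry, suppose that $x^*$ lies to their left. Those preceding the first such $I$ whose successor is its right half belong to one run. From that $I$ onwards, all the endpoints $z$ lie in the closed right half of $I$, so $|x^*-z|$ varies by a factor of at most 2. These members therefore contribute $O(\eta^2)$ in all.

The other members form an initial part of the chain. Put $\sigma_I=|I|H^2/\eta^2$. In this part $b_I^2\le\sigma_I\eta^2$, so the members with $\sigma_I<32$ contribute at most $64\eta^2$.

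All but at most four of the runs meeting this part are followed by another run, and end at an interval $J$ whose second successor has $x^*$ in its closure. That successor is at distance $|J|/4$ from $z_J$. If such a run starts at $I$ and contributes to $Q$, then $H^2(|J|/4)^2/|I|\le\eta^2$. Equivalently,

$$\sigma_J/16\le(\sigma_I/16)^{1/2}.$$

So $\log_2(\sigma/16)$ is at least halved by each contributing run that starts with $\sigma_I\ge32$. There are at most $1+\log_2\log_2(B^2/\eta^2)$ of these runs. This proves the upper bound in (4.2).

*Step 3. Lower bound.* Fix $\epsilon$ and $m$, and use Lemma 3.2 with $(1-\epsilon)\eta$ in place of $\eta$. With each pair $(i,j)$ that it provides, select also the pairs $(i-s,j/2^s)$ for $1\le s\le m$. Their intervals have the same left endpoint as $S_{ij}$, so their coefficients are $2^{-s/2}b_{ij}$.

Suppose that $\sigma$ is at least a fixed positive power of $1/\eta$. One application of the lemma then selects coefficients of modulus at most $(1-\epsilon)\eta$ whose squares sum to at least

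$$\{(1-\epsilon)^5(2-2^{-m})-o(1)\}\,\eta^2\log_2\log(1/\eta). \tag{4.3}$$

We make $2k-1$ applications while using only $k$ jumps. Put $\tau=\eta^{-1/k}$, $H_l=B\eta\tau^l$ and $d_l=\eta^2/(H_lH_{l+1})$. Begin with $H_1\mathbf 1_{(x_1,1]}$, where $x_1\in[1/4,1/2]$ is given by the lemma. For $l=1,\dots,k-1$, replace the jump $H_l$ at $x_l$ by two jumps:

- a jump $H_{l+1}$ at a point $x_{l+1}\in[x_l,x_l+d_l]$;
- a jump $H_l-H_{l+1}$ at a point of $[x_l+2d_l,x_l+3d_l]$.

Choose both points by the lemma, in which $\sigma\sim\tau$. Since $d_{l+1}=\tau^{-2}d_l$, these two intervals contain no earlier jump that is still present.

The replacement changes the function by at most $3d_lH_{l+1}=3\eta^2/H_l$ in $L^1$. Every pair selected earlier has $2^i=o(H_l^2/\eta^2)$, so its coefficient changes by $o(\eta)$. The new pairs have $2^i\ge1/d_l\ge H_l^2/\eta^2$, so they are distinct from the earlier ones.

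The final function has $k$ jumps and takes its values in $\{0,H_1,\dots,H_k\}\subset[0,B]$. All the selected coefficients have modulus at most $\eta$, so $Q$ is at least $2k-1$ times (4.3). Letting $\epsilon\to0$ and $m\to\infty$ proves (4.2). $\square$

**Proof of (2.8).** Apply Lemma 3.2 with primary resolution 1, $I=[p_*/2,p_*/2+1]$, $H=1$, $m=0$, $\epsilon=1/2$ and $\eta=\delta p_*^{1/2}/2$. Then $\sigma\ge n^{1/3}$ for large $n$. Let $x$ be the resulting point, and set $p=2x$.

At primary resolution $p$, each of the pairs obtained has $S_{ij}\subset[0,1]$. By (2.7), the coefficient of $\alpha$ is $b_{ij}=p^{-1/2}2^{-i/2}\Psi(2^ix-j)$. So at least $c\log\log n$ pairs have $\delta/5<|b_{ij}|\le\delta/2$.

Since $n\delta^2\to\infty$, each of these coefficients is set to zero in (2.3) with probability at least $1/2$. The MISE is therefore at least $c\,\delta^2\log\log n$, which is (2.8). $\square$
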